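# A Time–Regret Dichotomy for Bandits with Latent Linear Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

In a bandit with latent linear dynamics, actions drive a stable hidden state, and the reward is bilinear in the action and that state. Hwang et al. showed that regret $\widetilde O(\sqrt T)$ is attainable with an optimization oracle, and left its efficient implementation open. We determine the computation that low regret requires, for every fixed semialgebraic action set and stability rate. If the convex hull of the action set is a polytope, regret $\widetilde O(\sqrt T)$ is attainable in time polynomial in $T$. For every other such set, including the unit disc, time $T^{O(\log T)}$ suffices, but under the randomized exponential time hypothesis even regret $T^{0.99}$ requires time $T^{\Omega(\log T/\log\log T)}$. On these sets the best regret in polynomial time is $T\exp(-(\log T)^{1/2+o(1)})$, which is almost linear. The lower bounds hold for known, noiseless systems.

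## 1 Introduction

In recommendation and advertising, an action changes the preferences that determine later rewards. Choi et al. [2] modeled this effect by a hidden linear system with bilinear rewards and obtained regret $\widetilde O(T^{2/3})$. Hwang et al. [1] improved the rate to $\widetilde O(\sqrt T)$. They truncate the memory to $O(\log T)$ rounds and choose blocks of actions optimistically.

Their algorithm calls an oracle to choose each block. They suggest gradient ascent for continuous action sets, and pose the design of efficient oracles with regret guarantees as an open problem. Some hardness is expected, because planning on a high-dimensional hypercube is related to MaxCut [2]. That obstacle disappears when the action dimension is fixed, so it says nothing about the rate in $T$, which is the subject of both papers. We therefore ask:

> *For a fixed action set and stability rate, what regret can be attained in time polynomial in the horizon?*

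The answer depends on whether the action set has curvature. Let $H$ be the time scale on which the system forgets, and consider the regret target $Te^{-\lambda}$. Our contributions are as follows, with lower bounds under the randomized exponential time hypothesis (rETH).

- **Polytopes.** Up to a factor $\widetilde O(T)$, the necessary and sufficient time is $\exp(\Theta(H\lambda))$. In particular, regret $\widetilde O(\sqrt T)$ is attainable in polynomial time.
- **All other semialgebraic sets.** The time lies between $\exp(\Omega(H\lambda^2/\log\lambda))$ and $\widetilde O(T)\exp(O(H\lambda^2))$. No polynomial-time learner attains regret $T^{1-\alpha}$ for any $\alpha>0$. Thus on the disc, neither the rate of [1] nor the rate $T^{2/3}$ can be attained efficiently.
- **The mechanism.** On a curved set, an optimal action can be made to store $\Theta(\log T)$ bits in its digits, and bilinear rewards can force computation on those bits. Superpolynomial hardness already appears at latent dimension $(\log\log T)^2$.

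### 1.1 Related Work

**Bandits with memory.** The block method of [1] builds on Clerici et al. [3] and Ann et al. [4], who also ask how to relax its oracle. Dynamic programming over windows of recent actions is standard; see [5, 6]. Our upper bound combines it with the statistical analysis of [1]. The main work of this paper is the lower bound. To our knowledge, no superpolynomial lower bound was known for this model with a fixed action set and stability rate.

**Computational barriers.** Kane et al. [7] proved a computational–statistical gap in reinforcement learning with linear value functions. Golowich et al. [8] showed that quasi-polynomial time is sufficient, and conditionally necessary, for planning in observable POMDPs. Those reductions can choose the transitions freely. Ours can choose only the impulse response of a stable linear system.

**Translation-invariant systems.** Our reduction borrows three ideas: encoding computation in translation-invariant energies [9], simulating one spin model in another through strong penalties [10, 11], and storing a stack in the digits of a real number [12]. The difficulty here is to implement them with only bilinear interactions on a prescribed set.

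## 2 Preliminaries

**Notations.** Norms are Euclidean or spectral, and logarithms are natural. The notation $\widetilde O$ hides powers of $\log T$.

**Problem setup.** In round $t\le T$ the learner chooses $u_t\in\mathcal U\subset\mathbb R^p$ and observes $r_t$, where
$$\mathbf x_{t+1}=\mathbf A\mathbf x_t+\mathbf Bu_t+\mathbf w_t,\qquad r_t=u_t^\top\mathbf C\mathbf x_t+z_t,\qquad \mathbf x_1=0\in\mathbb R^n.$$
Put $G_h=\mathbf C\mathbf A^h\mathbf B$. As in [1, 2],
$$\mathrm{OPT}_T=\max_{u_1,\dots,u_T\in\mathcal U}\ \sum_{1\le s<t\le T}u_t^\top G_{t-s-1}u_s,\qquad \mathrm{Reg}_T=\mathrm{OPT}_T-\mathbb E\sum_{t=1}^Tr_t.$$
The objective is affine in each action separately, so $\mathrm{OPT}_T$ depends on $\mathcal U$ only through $\operatorname{conv}\mathcal U$.

A *learner* is a randomized algorithm that is given $T$ and may read any number of digits of each reward. Its running time counts bit operations over all rounds. Since $\mathcal U$ need not contain rational points, it plays rational vectors in the unit ball within distance $1/T$ of $\mathcal U$. This tolerance changes the total mean reward by $O(1)$.

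**Assumptions.** The set $\mathcal U$, a rational $\rho\in(0,1)$ and a constant $M_\rho\ge1$ are fixed. Write $H=1/\log(1/\rho)$.

**Assumption 1 (Action set).** $\mathcal U$ is a compact subset of the unit ball with at least two points. It is defined by a finite Boolean combination of polynomial inequalities with rational coefficients.

We call $\mathcal U$ *polytopal* if $\operatorname{conv}\mathcal U$ is a polytope, and *curved* otherwise.

**Assumption 2 (Systems).** The dimension $n$ is arbitrary, $\|\mathbf B\|,\|\mathbf C\|\le1$, and $\|\mathbf A^h\|\le M_\rho\rho^h$ for all $h\ge0$. Given the past and $u_t$, the noises $\mathbf w_t,z_t$ are independent, centered and sub-Gaussian, with variance proxies $I$ and $1$.

Regret guarantees refer to the worst case over these systems. Lower bounds use rETH in its clause form [13, 14]: for some $c_0>0$, no randomized algorithm decides 3-SAT with $N$ clauses in time $O(2^{c_0N})$ with error at most $1/3$.

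## 3 Main Results

### 3.1 Reduction from Satisfiability

**Proposition 1 (Reduction).** *There is a constant $C$, depending only on $\mathcal U$, with the following property. Consider a 3-CNF formula with $N\ge C$ clauses. Let $k=N$ or, if $\mathcal U$ is curved, let $k$ be any integer in $[\log N,N]$. In time $\operatorname{poly}(N)$ one can construct a noiseless rational system satisfying Assumption 2, and rationals $\tau,\varepsilon$, such that*
$$\mathbf A^m=0,\qquad n=pm,\qquad m\le Ck,\qquad \varepsilon\ge\exp\!\Big(-C\Big[\frac kH+\frac{N\log N}{k}\Big]\Big),$$
*and for every $T\ge m$:*

- *if the formula is satisfiable, then $\mathrm{OPT}_T\ge(\tau+\varepsilon)T-H$;*
- *otherwise, $\mathrm{OPT}_T\le(\tau-\varepsilon)T+H$.*

**Discussion of Proposition 1.** The two terms in the exponent are the costs of two ways to store information. Reaching back $k$ rounds costs a factor $\rho^k$. Packing $N\log N/k$ bits into each action costs a factor exponential in that number. On a curved set we can balance them, so an accuracy of $\exp(-O(\sqrt{N\log N}))$ already decides the formula.

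### 3.2 Algorithm

An *accuracy schedule* is an integer-valued function $\lambda=\lambda(T)$, computable in time $\operatorname{polylog}T$, such that for all large $T$,
$$\log\log T\le\lambda(T)\le\tfrac12\log T-4\log\log T,\qquad \lambda(T+1)\le2\lambda(T).$$

**Algorithm 1.**

1. If $\mathcal U$ is polytopal, let $\mathcal V$ consist of $1/T$-approximations of its vertices. Otherwise let $\mathcal V$ be an $O(e^{-2\lambda})$-net of $\mathcal U$.
2. Set $m=\lceil H(\lambda+4\log\log T)\rceil$ and $L=\lceil\sqrt T\rceil$.
3. Run the block-UCB algorithm of [1] on $\mathcal V$, with memory cutoff $m$ and block length $m+L$.
4. Its objective has the form $\sum_{j=m+1}^{m+L}f(u_{j-m},\dots,u_j)$. Maximize it by dynamic programming on $\mathcal V^m$, evaluating $f$ to accuracy $T^{-2}$.

### 3.3 Time–Regret Bound

**Theorem 1 (Dichotomy).** *There are $c,C>0$, depending only on $\mathcal U$, such that the following holds for every accuracy schedule.*

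1. *For all large $T$, Algorithm 1 has $\mathrm{Reg}_T\le Te^{-\lambda}$ and runs within the sufficient time below.*
2. *Under rETH, no learner has $\mathrm{Reg}_T\le Te^{-\lambda}$ and runs within the insufficient time below for all large $T$. This remains true if the system is noiseless and its matrices are given to the learner.*

| Action set | Sufficient time | Insufficient time |
|---|---|---|
| polytopal | $\widetilde O(T)\exp(CH\lambda)$ | $\exp(cH\lambda)$ |
| curved | $\widetilde O(T)\exp(CH\lambda^2)$ | $\exp(cH\lambda^2/\log\lambda)$ |

**Corollary 1.** *Fix $\alpha\in(0,1/2)$, and assume rETH for the lower bounds.*

1. *For polytopal $\mathcal U$, regret $\widetilde O(\sqrt T)$ is attainable in time $T^{1+O(H)}$. Regret $T^{1-\alpha}$ requires time $T^{\Omega(\alpha H)}$.*
2. *For curved $\mathcal U$, regret $\widetilde O(\sqrt T)$ is attainable in time $T^{O(H\log T)}$. Regret $T^{1-\alpha}$ requires time $T^{\Omega(\alpha^2H\log T/\log\log T)}$.*
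3. *For curved $\mathcal U$, regret $T\exp(-\sqrt{\log T})$ is attainable in polynomial time. For every polynomial-time learner there is $C'$ such that its regret exceeds $T\exp(-C'\sqrt{\log T\log\log T})$ for infinitely many $T$.*
4. *For curved $\mathcal U$, no polynomial-time learner has regret $T^{1-\alpha}$, even on systems with $\mathbf A$ nilpotent and $n\le(\log\log T)^2$.*

**Discussion of Theorem 1.** The theorem settles whether the oracle of [1] can be replaced by a computation polynomial in $T$: under rETH, this is possible exactly for polytopal sets. The obstruction applies to every learner, whether or not it uses blocks or optimism. Some complexity assumption is needed, since $\mathrm P=\mathrm{NP}$ would make block maximization over $\mathcal V$ polynomial.

Part 4 of the corollary isolates the effect of curvature. On a polytope, dynamic programming plans for those same systems in time $T^{1+o(1)}$. As usual for worst-case regret bounds, the hard system depends on $T$.

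### 3.4 Analysis

We prove Proposition 1 through three minimization problems.

A *track* is a sequence indexed by $\mathbb Z$. An *energy of range $k$* is a rational polynomial in the values of finitely many tracks at times $-k,\dots,k$. Its *size* is the sum of the absolute values of its coefficients. Expectations of energies are taken under jointly stationary laws, so each monomial may be shifted in time. The number of tracks is always bounded by an absolute constant.

In this subsection and Appendix A, implied constants depend only on $\mathcal U$. The integers $N$ and $B$ are assumed larger than a constant depending on $\mathcal U$.

**Geometry.** We first project the action set onto a plane in which it looks locally like a parabola.

**Lemma 1 (Normal form).** *There are a matrix $\Pi\in\mathbb R^{2\times p}$ with algebraic entries, a vector $o\in\mathbb R^2$ and a constant $C_0>0$ such that $K=\Pi\operatorname{conv}\mathcal U-o$ satisfies:*

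*(G1) $(\pm1,0)\in K$, and every $(x,y)\in K$ has $|x|\le1$ and $y^2\le(1-|x|)+C_0(1-|x|)^{3/2}$.*

*If $\mathcal U$ is curved, they can be chosen so that also:*

*(G2) for every $|y|\le1/C_0$ there is $(x,y)\in K$ with $1-x\le y^2+C_0|y|^3$.*

The set $K^\pm=K\cup(-K)$ also satisfies (G1). For an energy $F$ on planar tracks $v_i=(x_i,y_i)$, let $e_K(F)$ be the infimum of $\mathbb EF$ over stationary $K$-valued tracks. Define $e_{K^\pm}(F)$ likewise.

**Encoding the formula.** A *mixed energy* has bit tracks $\beta$ and real tracks $Y_i$, and has the form
$$E=Q(\beta)+\sum_iL_i(\beta)Y_{i,0}+\sum_iM_i(\beta)Y_{i,0}^2+\sum_{(i,j,h)\in\mathcal P}c_{ijh}Y_{i,0}Y_{j,h}.\tag{1}$$
Here $Q$ has degree at most two, $L_i$ and $M_i$ are affine, and $M_i\ge0$ on bits. The set $\mathcal P$ has $O(1)$ elements, all with $i\ne j$.

**Lemma 2 (Encoding).** *Given a formula with $N$ clauses and an integer $k\in[\log N,N]$, one can construct in polynomial time an integer $B=\exp(O(N\log N/k))$ with $B\ge N$, and a mixed energy $E$ of range $O(k)$ and size at most $B$, such that:*

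- *if the formula is satisfiable, some stationary law has $|Y_{i,t}|\le B$ and $\mathbb EE\le0$;*
- *otherwise, $\mathbb EE\ge1/B$ for every bounded stationary law.*

*For $k=N$, no real tracks are needed.*

**Real variables from curvature.** Call an energy on planar tracks *symmetric* if it is an affine function plus terms $v_{i,0}^\top M_{ijh}v_{j,h}$, where $i\ne j$ and each $M_{ijh}$ is a symmetric matrix.

**Lemma 3 (Realization).** *Let $E,B$ be as in Lemma 2, and put $\gamma=B^{-41}$. Assume (G1), and also (G2) if $E$ has real tracks. One can construct in polynomial time a symmetric energy $F$, of range $O(k)$ and size $O(B^{20})$, such that $e_K(F)\le\gamma/4$ in the satisfiable case and $e_{K^\pm}(F)\ge3\gamma/4$ otherwise.*

**From many tracks to one.** The bandit has one action sequence, no linear reward terms and no clock. The last lemma forces the sequence to divide itself into periodic slots, one for each track.

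**Lemma 4 (Multiplexing).** *Assume (G1). Let $F$ be symmetric, with range $k\le B$ and size at most $B$. One can construct in polynomial time $J_0\in\mathbb Q$ and symmetric rational $2\times2$ matrices $J_1,\dots,J_m$ with*
$$m=O(k),\qquad\sum_{d=1}^mJ_d=0,\qquad\sum_{d=1}^m\|J_d\|\le B^{O(1)},$$
*such that the one-track energy $\mathcal J=J_0+\sum_{d=1}^mv_0^\top J_dv_{-d}$ satisfies*
$$e_{K^\pm}(F)-1/B\ \le\ D\,e_K(\mathcal J)\ \le\ e_K(F).$$
*The integer $D$ depends only on the number of tracks of $F$.*

The condition $\sum_dJ_d=0$ cancels the offset $o$. A small negative multiple of $\Pi^\top J_d\Pi$ then serves as $G_{d-1}$.

## 4 Conclusion

For a fixed semialgebraic action set, and under rETH, square-root regret is attainable in polynomial time exactly when the convex hull is a polytope. On every other such set, polynomial-time learners have almost linear worst-case regret. Two questions remain: whether the factor $\log\lambda$ in Theorem 1 can be removed, and which natural restrictions on the dynamics make curved sets tractable.

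## A Proof of Proposition 1

### A.1 Proof of Lemma 1

For (G1) alone, project onto a line on which $\mathcal U$ is not a single point, and normalize so that $K=[-1,1]\times\{0\}$.

Now let $\mathcal U$ be curved, with support function $h(\xi)=\max_{u\in\mathcal U}\langle\xi,u\rangle$. This function is semialgebraic. It is therefore $C^3$ on a dense open semialgebraic set $\Omega$, which has finitely many connected components [15]. We may assume $\Omega=-\Omega$. For $\xi\in\Omega$, the unique maximizer is $\nabla h(\xi)$.

Suppose $\nabla^2h=0$ throughout $\Omega$. Then $\nabla h$ takes finitely many values there, and by continuity $h$ is the support function of this finite set. This contradicts curvedness. Hence $\omega^\top\nabla^2h(\xi)\omega>0$ for some $\xi\in\Omega$ and some $\omega$.

Put $a_\pm=\nabla h(\pm\xi)$. Then $\langle\xi,a_+-a_-\rangle>0$, because the maximizer is unique and $\mathcal U$ is not a point. We normalize in three steps.

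1. Scale $\xi$ so that $\langle\xi,a_+-a_-\rangle=2$.
2. Add a multiple of $\xi$ to $\omega$ so that $\langle\omega,a_+-a_-\rangle=0$. Homogeneity gives $\nabla^2h(\pm\xi)\xi=0$, so the values $\omega^\top\nabla^2h(\pm\xi)\omega$ do not change.
3. Replace $\xi$ by $-\xi$ if needed, and scale $\omega$, so that $\omega^\top\nabla^2h(-\xi)\omega\le\omega^\top\nabla^2h(\xi)\omega=1/2$.

Let $\Pi$ have rows $\xi^\top,\omega^\top$, and put $o=\Pi(a_++a_-)/2$. Then $a_\pm$ map to $(\pm1,0)$, and $|x|\le1$ on $K$. For small $s$,
$$\phi_\pm(s):=\max_{(x,y)\in K}(\pm x+sy)\le1+s^2/4+O(|s|^3),$$
and for $\phi_+$ the right side is its Taylor expansion.

Let $(x,y)\in K$ and $\delta=1-|x|$. For small $s>0$ we get $s|y|\le\delta+s^2/4+O(s^3)$. Take $s=2\sqrt\delta$, or let $s\downarrow0$ if $\delta=0$. This gives $|y|\le\sqrt\delta+O(\delta)$ for small $\delta$. Boundedness of $K$ covers the other values of $\delta$, so (G1) holds.

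The maximizer for $\phi_+(s)$ has
$$y=\phi_+'(s)=s/2+O(s^2),\qquad x=\phi_+(s)-sy=1-s^2/4+O(|s|^3).$$
Every small $y$ occurs by continuity, which proves (G2).

Finally, the existence of $\Pi,o,C_0$ with the required properties is a first-order statement with rational coefficients. By Tarski's transfer principle [15], they can be chosen algebraic. ∎

### A.2 Proof of Lemma 2

**Rules.** We use a bounded number of rules, each imposed at every time $t$. There are two basic kinds:

- a *linear rule* $\varphi_t=0$, where $\varphi_t$ is an affine form with integer coefficients in current and past values;
- a *gate* $g_tY_t=0$, where $g$ is a bit track and $Y$ is a real track.

Real variables will occur $O(1)$ times in each rule, with coefficients of absolute value at most $2$. We can arrange that each real track occurs at most once in each linear rule. To do so, replace every $Y_{t-h}$ with $h>0$ by a new track $Y'_t$, and add the rule $Y'_t=Y_{t-h}$.

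Two further kinds of rules can be expressed through these.

- *Boolean rules.* To impose a relation $\mathcal R$ on $O(1)$ bits, add a bit track $s_\omega$ for each $\omega\in\mathcal R$. Require $\sum_\omega s_{\omega,t}=1$, and require that $\sum_\omega s_{\omega,t}\,\omega$ equal the vector of those bits.
- *Conditional rules.* To impose "if $g_t=1$, then $\varphi_t=0$", add a real track $Z$ with $Z_t=\varphi_t$ and $g_tZ_t=0$. A complementary bit track handles the condition $g_t=0$.

The *penalty* $P_t$ is the sum of $\varphi_t^2$ over linear rules and $g_tY_t^2$ over gates. After shifting monomials, $P_0$ has the form (1). If $P_t\le\theta^2<1$, then at time $t$ all rules involving only bits hold exactly. All other linear and conditional rules hold with error $O(\theta)$.

A *clock of period $k$* is a bit track with the rule $\sum_{h=0}^{k-1}\alpha_{t-h}=1$. It ticks once every $k$ steps. Its *phase* at time $t$ is the $h<k$ with $\alpha_{t-h}=1$. Every integer-valued function of the phase is a linear form in $\alpha$.

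Number the variables $0,\dots,3N-1$, allowing unused ones. Each clause has three occurrences of variables and one falsifying pattern $\omega\in\{0,1\}^3$.

**The case $k=N$.** Number the occurrences $0,\dots,3N-1$, clause by clause. Let $\operatorname{var}(j)$ be the variable of occurrence $j$. Take clocks of periods $3N+1$ and $3N$, with phases $i_t$ and $j_t$. Then $d_t=i_t-\operatorname{var}(j_t)$ is a linear form. Take bit tracks $X,X',c^+,c^-$ with the following rules:

- $X_t=X_{t-3N-1}$ and $X'_t=X'_{t-3N}$;
- if $j_t$ ends a clause, then $(X'_{t-2},X'_{t-1},X'_t)$ is not its falsifying pattern;
- if $c_t^+=c_t^-=0$, then $X_t=X'_t$.

The second rule is Boolean once the end-of-clause indicator and the pattern, which are functions of $j_t$, are copied onto four bit tracks.

Put $S_t=c_t^+(1-2d_t)+c_t^-(1+2d_t)$ and $\phi(d)=\min\{0,1-2|d|\}$. Then $S_t\ge\phi(d_t)$, with equality when $c_t^\pm=\mathbf 1[\pm d_t\ge1]$. Let $\bar\phi$ be the average of $\phi(i-\operatorname{var}(j))$ over all $W=3N(3N+1)$ pairs of phases. Define
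$$E=N^5P_0+S_0-\bar\phi.$$

Given a satisfying assignment, write it periodically on $X$, write the values of the occurrences on $X'$, and choose $c^\pm$ to attain equality. All rules hold, and each pair of phases occurs once in $W$ steps. A uniformly random shift gives $\mathbb EE=0$.

Suppose the formula is unsatisfiable and the rules hold on $(-W,2W]$. The values on $X'$ satisfy every clause, so some occurrence $j$ disagrees with the value of $\operatorname{var}(j)$ on $X$. At the time with phases $(\operatorname{var}(j),j)$ we have $d_t=0$ and $S_t\ge1$. Hence $\sum_{t=1}^W(S_t-\bar\phi)\ge1$.

Under a stationary law, let $\pi$ be the probability that a rule fails on this interval. Then $\pi\le3W\,\mathbb EP_0$. For arbitrary bits, $|S_t-\bar\phi|=O(N^2)$. Therefore
$$\mathbb EE\ge\frac{N^5\pi}{3W}+\frac{1-\pi}{W}-O(N^2)\pi\ge\frac1W.$$
So $B=N^{O(1)}$ suffices.

**Long tapes.** For general $k$, we first show how rules of range $k'$ can enforce the much longer period $S=k'b$. Let $b=q^j$, where $q\in\{2,3\}$ and $1\le j<k'$.

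A clock $\alpha$ of period $k'$ cuts time into rows, each beginning at a tick. Take a digit track $\varsigma_t\in\{0,\dots,q-1\}$, stored in two bits, and bit tracks $\chi,g$. Impose these Boolean rules:

- $\chi_t=1$ if and only if $\alpha_t=1$, or both $\chi_{t-1}=1$ and $\varsigma_{t-1}=0$;
- $\varsigma_t\equiv\varsigma_{t-k'}+\chi_t\pmod q$;
- $g_t=\chi_{t-k'+j}$ if $\alpha_t=1$, and $g_t=g_{t-1}$ otherwise.

The first $j$ digits of each row form a base-$q$ counter that increases by one per row, with carry track $\chi$. The carry out of these digits is $1$ once every $b$ rows. So $g=1$ exactly on every $b$-th row. Call these rows *marked*.

To a bit track $X$, attach real tracks $Y,Z$ with the conditional rules
$$g_t=0\ \Rightarrow\ Y_t=2Y_{t-k'}+X_t,\qquad\qquad g_t=1\ \Rightarrow\ Y_t=X_t\ \text{ and }\ Z_t=Y_{t-k'}.$$
Suppose $P_t\le\theta^2$ throughout an interval. For $t$ in a marked row, away from the ends of the interval, iteration gives
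$$Z_t=\sum_{i=1}^b2^{i-1}X_{t-ik'}+O(2^b\theta).\tag{2}$$
Let $\theta$ be a sufficiently small constant times $2^{-b}$. We add one of two further rules.

- *Free tape:* $Z_t=Z_{t-k'}$. The integers in (2) at times $t$ and $t-S$ then differ by less than one, so they are equal. By uniqueness of binary expansions, $X$ has period $S$.
- *Tape pinned to a word $\mathsf s\in\{0,1\}^S$:* $Z_t=\sum_{h=0}^{k'-1}\alpha_{t-h}\sum_{i=1}^b2^{i-1}\mathsf s_{S+h-ik'}$. Then (2) forces $X$ to repeat $\mathsf s$, starting at each marked row.

Both conclusions hold after discarding $3S$ steps at each end of the interval. Conversely, every track of the stated form extends to a periodic exact solution of the rules, with real values $O(2^b)$. Several tapes may share the same clock and counter.

**The formula on two tapes.** Let $l=\lceil\log_2(3N)\rceil$. The *record* of a variable is the symbol $\triangleright$, then its $l$-bit name, then the symbol $\triangleleft$. Form two words.

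- The first lists the records of all variables.
- The second lists, for each clause, its three records followed by a symbol $[\omega]$ giving its falsifying pattern.

Both have length at most $N(3l+7)$. Including a blank, the alphabet has $13$ symbols, so a symbol occupies four bit tracks.

For $q=2,3$, let $k_q$ be the least power of $q$ that is at least $10k$. Let $b_q\ge q$ be the least power of $q$ with $S_q:=k_qb_q\ge N(3l+7)$. Then $b_q=O(N\log N/k)$ and $\log_qb_q<k_q$. The periods $S_2$ and $S_3$ are coprime.

Pad the two words with blanks to lengths $S_2,S_3$, and pin symbol tracks $a,a'$ to them. Add free tapes $X,X'$ with periods $S_2,S_3$, and a bit track $\mu$. Impose these Boolean rules:

- $\mu_t=1$ if and only if $a_t=a'_t=\triangleright$, or both $\mu_{t-1}=1$ and $a_t=a'_t\in\{0,1\}$;
- if $\mu_{t-1}=1$ and $a_t=a'_t=\triangleleft$, then $X_t=X'_t$;
- if $a'_t=[\omega]$, then $(X'_{t-2l-5},X'_{t-l-3},X'_{t-1})\ne\omega$.

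The first two rules say that $X_t=X'_t$ whenever identical records end simultaneously on the two tapes. All rules have range $O(k)$. Let $E=P_0$ and $b=\max(b_2,b_3)$.

Given a satisfying assignment, write the value of each variable on $X$ and $X'$ at the ends of its records, and zero elsewhere. This extends to a periodic exact solution. A uniformly random shift has $\mathbb EE=0$.

Conversely, suppose $P_t\le\theta^2$ for $W=10S_2S_3$ consecutive times, with $\theta$ a small constant times $2^{-b}$. Away from the ends, $X$ defines an assignment and $X'$ gives a value to each occurrence. By the Chinese remainder theorem, each occurrence is at some time aligned with its variable's record in the first word. Their values therefore agree. The third rule shows that the assignment satisfies every clause.

For an unsatisfiable formula, it follows that $\sum_{t=1}^WP_t\ge\theta^2$ always. Hence $\mathbb EE\ge\theta^2/W$. All required bounds hold with $B=2^{O(b)}N^{O(1)}=\exp(O(N\log N/k))$. ∎

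### A.3 Proof of Lemma 3

**Construction.** Represent each bit track $\beta_a$ by two planar tracks $(x_a,y_a)$ and $(x'_a,y'_a)$. Put
$$\hat\beta_a=\frac{1+x_a}2,\qquad\hat\beta'_a=\frac{1+x'_a}2,\qquad\Phi=\sum_a(1-x_{a,0}x'_{a,0})\ge0.$$
Obtain $\hat Q$ from $Q(\hat\beta)$ by priming the second factor of each quadratic monomial.

Represent each real track $Y_i$ by one planar track $(x_i,y_i)$, and put $\delta_i=1-x_i$. On $K^\pm$, (G1) gives
$$y_i^2\le\delta_i+C_0\delta_i^{3/2}=O(\delta_i).\tag{3}$$
Set $\kappa=B^{-4}$, $\Lambda=B^{20}$ and $\eta=B^{-20}$, and define
$$F^\circ=\Lambda\Phi+\eta^2\hat Q+\eta\sum_iL_i(\hat\beta)y_{i,0}+\sum_i\big(M_i(\hat\beta)+\kappa\big)\delta_{i,0}+\sum_{\mathcal P}\big(c_{ijh}y_{i,0}y_{j,h}+\Lambda\delta_{i,0}\delta_{j,h}\big).$$
Here $y_i$ represents $\eta Y_i$, and the affine quantity $\delta_i$ represents its square.

Let $F$ be $F^\circ+\Lambda\Phi$ plus a *mirror term* $c\,y_{a,h}x_{i,0}$ for each monomial $c\,x_{a,h}y_{i,0}$ of $F^\circ$. Then $F$ is symmetric and has the claimed range and size.

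**Satisfiable case.** Start from the law in Lemma 2. Set both copies of each bit to $(2\beta-1,0)$. Use (G2) to set $y_i=\eta Y_i$ with $\delta_i\le y_i^2+C_0|y_i|^3$. Then $\Phi$ and the mirror terms vanish, and
$$\eta^{-2}\,\mathbb EF\le\mathbb EE+O(\kappa B^2+\eta B^4+\Lambda\eta^2B^4)\le O(B^{-2}).$$
Since $\gamma=\eta^2/B$, this gives $e_K(F)\le\gamma/4$.

**Unsatisfiable case.** Fix a stationary law on $K^\pm$. By (G1), $\mathbb Ey_{a,0}^2=O(\mathbb E\Phi)$. The mirror terms have total size $O(\eta B)$, so
$$\mathbb E(F-F^\circ)\ge\Lambda\,\mathbb E\Phi-O(\eta B)\sqrt{\mathbb E\Phi}\ge-O(\eta^2B^2/\Lambda)\ge-\gamma/4.$$
It remains to show $\mathbb EF^\circ\ge\gamma$.

The energy $F^\circ$ is affine in each $x_{a,t}$ and $x'_{a,t}$, and does not involve $y_a$ or $y'_a$. Round these $x$-coordinates independently to $\pm1$, preserving their conditional means. This leaves $\mathbb EF^\circ$ unchanged and makes $\hat\beta$ bit-valued. Now $\mathbb E|\hat Q-Q(\hat\beta)|\le B\,\mathbb E\Phi$, so
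$$\mathbb E(\Lambda\Phi+\eta^2\hat Q)\ge\eta^2\,\mathbb EQ(\hat\beta).$$

Call $(i,t)$ *large* if $\delta_{i,t}>B^{-12}$, and *small* otherwise. Put $Y_{i,t}=y_{i,t}/\eta$ at small sites and $Y_{i,t}=0$ at large sites. We compare the remaining terms of $F^\circ$ with those of $\eta^2E(\hat\beta,Y)$.

- At a small site, (3) and $0\le M_i\le B$ give $(M_i+\kappa)\delta_i\ge M_iy_i^2$.
- At a large site, $(M_i+\kappa)\delta_i+\eta L_iy_i\ge B^{-16}-O(B^{-19})$.
- A pair of small sites contributes at least $c_{ijh}y_{i,0}y_{j,h}$.
- By (3), a pair containing a large site contributes at least
$$\Lambda\delta_{i,0}\delta_{j,h}-O(B)\sqrt{\delta_{i,0}\delta_{j,h}}\ge-O(B^{-18}).$$

By stationarity and $|\mathcal P|=O(1)$,
$$\mathbb EF^\circ\ge\eta^2\,\mathbb EE(\hat\beta,Y)+\big(B^{-16}-O(B^{-18})\big)\sum_i\mathbb P\big((i,0)\text{ is large}\big)\ge\gamma.\qquad∎$$

### A.4 Proof of Lemma 4

**A periodic template.** Add unused tracks if necessary, and label the tracks $2,\dots,\nu-1$ with $\nu\ge4$ even. Put
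$$r=4\nu^{\nu+1},\qquad\Delta=2\nu^\nu+1,\qquad\ell_c=r+2\nu^{c+1}\quad(0\le c<\nu),\qquad D=\sum_c\ell_c.$$
Note that $\nu\Delta<r$. Define $w_0=0$ and $w_{i+1}-w_i=\ell_{i\bmod\nu}$ for $i\in\mathbb Z$. All $w_i$ are multiples of $2\nu$. Division by $r$ and uniqueness of base-$\nu$ expansions give the following Sidon-type property.

**(S)** A sum of fewer than $\nu$ of the $\ell_c$, with repetition allowed, determines the multiset of indices. In particular, the residues $w_i-w_j\bmod D$, for ordered pairs $i\ne j$ in $\{0,\dots,\nu-1\}$, are distinct and nonzero.

The sites $w_i$ with $i\not\equiv0,1\pmod\nu$ are *free*. Every other site $t$ is *frozen*, with sign $f_t=(-1)^i$ for $w_i\le t<w_{i+1}$. This *template* has period $D$. A sequence $\sigma\in\{\pm1\}^{\mathbb Z}$ is *legal* if, after some combination of shift, reversal and negation, it agrees with $f$ at all frozen sites.

**Lemma 5 (Enforcing the template).** *There is a rational polynomial $\Psi$, depending only on $\nu$, that consists of a constant and terms $\sigma_s\sigma_{s'}$ with $s\ne s'$. Its shifts $\Psi_t$ satisfy:*

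1. *On $\pm1$ sequences, $\Psi_t\in\{0\}\cup[1,\infty)$.*
2. *The coefficients of the quadratic terms sum to zero.*
3. *All $\Psi_t(\sigma)$ vanish if and only if $\sigma$ is legal.*

*Moreover, flipping a frozen site of a legal sequence makes it illegal.*

*Proof.* A *run* is a maximal constant interval. A *wall* is a site $t$ with $\sigma_t\ne\sigma_{t-1}$. A sequence agreeing with the template has its walls at $w_i+e_i$ with $e_i\in\mathcal E_i$, where $\mathcal E_i=\{0,1\}$ if $w_i$ is free and $\mathcal E_i=\{0\}$ otherwise. Let
$$\mathcal D=\bigcup_{i\in\mathbb Z,\ 1\le j<\nu}\big(w_{i+j}-w_i+\mathcal E_{i+j}-\mathcal E_i\big).$$

For $a,b,c\in\{\pm1\}$ we have
$$\mathbf 1[a\ne b\ne c]=\tfrac14(1-ab-bc+ac),\qquad\mathbf 1[a=b=c]=\tfrac14(1+ab+bc+ac).$$
With $q_t=(\sigma_t-\sigma_{t-1})/2$, define
$$U_t=\sum_{h=1}^{r-1}\mathbf 1[\sigma_{t-1}\ne\sigma_t\ne\sigma_{t+h}],\qquad V_t=\mathbf 1[\sigma_t=\sigma_{t+r/2}=\sigma_{t+r+\Delta}],$$
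$$\Psi_t=\nu r\sum_{s=t}^{t+\nu r}(U_s+V_s)+\sum_{h\in[r,\nu r)\setminus\mathcal D}(-1)^{\lfloor h/r\rfloor}q_tq_{t+h}.$$

If the first sum is nonzero, then $\Psi_t\ge r$. If it is zero, every run starting in $[t,t+\nu r]$ has length in $[r,r+\Delta]$. Walls at $t$ and $t+h$, with $h<\nu r$, then enclose exactly $\lfloor h/r\rfloor$ runs. Each term of the second sum is therefore the indicator that both $t$ and $t+h$ are walls. This proves property 1.

The quadratic coefficients of $U_t$ have negative sum, and those of $V_t$ have positive sum. Adding a suitable nonnegative multiple of one of them gives property 2. This preserves property 1 and the zero set.

If all runs have length at least $r$, equal spins at distance at most $r$ lie in one run. So in that case $V_t=1$ only when a run is longer than $r+\Delta$. Consequently, all $\Psi_t$ vanish exactly when

- every run has length in $[r,r+\Delta]$, and
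- every distance below $\nu r$ between two walls belongs to $\mathcal D$.

These conditions are invariant under shift, reversal and negation, and legal sequences satisfy them.

Conversely, assume they hold. Each run length is within $1$ of a unique $\ell_c$; call $c$ its *type*. Consider $j<\nu$ consecutive runs, with types $c_1,\dots,c_j$. Their total length is within $j$ of $\sum_i\ell_{c_i}$. It belongs to $\mathcal D$, so it is also within $1$ of some $w_{c+j'}-w_c$. These two numbers are multiples of $2\nu$ and differ by at most $\nu$, so they are equal. By (S), $j'=j$ and the types form the cyclic interval $\{c,\dots,c+j-1\}$.

The case $j=2$ shows that consecutive types differ by $\pm1$ modulo $\nu$. The case $j=3$ shows that this sign is constant. Reverse $\sigma$ if needed, and index its walls $W_i$ so that the run starting at $W_i$ has type $i\bmod\nu$. A nonempty proper cyclic interval determines its starting point. Hence
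$$W_{i+j}-W_i\in w_{i+j}-w_i+\mathcal E_{i+j}-\mathcal E_i\qquad(1\le j<\nu).$$
Apply this with $i\equiv0,\ j=1$ and with $i\equiv1,\ j=\nu-1$. Successive walls of index $0$ modulo $\nu$ are thus exactly $D$ apart. Shift so that $W_0=0$. The cases $i\equiv0$ then give $W_j\in w_j+\mathcal E_j$ for all $j$, so $\sigma$ is legal. This proves property 3.

Finally, the runs on any half-line determine the direction, position and sign of the template. Two legal sequences that differ at one site therefore have the same template, and that site is free. ∎

**Placing the tracks.** Say that a planar sequence $v$ *follows the template* if $v_t=(f_t,0)$ at all frozen sites. Read $v_{w_i+hD}$ as the value of track $i$ at time $h$. We build a one-track energy $F^\flat=\tilde J_0+\sum_dv_0^\top\tilde J_dv_{-d}$ in four steps, starting from zero.

1. For each term $v_{i,0}^\top M_{ijh}v_{j,h}$ of $F$, add $M_{ijh}$ at lag $|w_j+hD-w_i|$. By (S), the only pairs of free sites at this distance are the intended ones. Their order does not matter, because $M_{ijh}$ is symmetric. Pairs involving frozen sites contribute linear and constant terms.
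2. For each track $i$, add a symmetric matrix $P_i$ at lag $w_i$, and $-P_i$ at lag $w_i+1$. The free site $w_i$ meets the sites $0$ and $-1$, whose signs are $+1$ and $-1$. This adds the linear term $2v_{i,0}^\top P_i(1,0)^\top$. For any other free site in the period, or in the other direction, (S) and divisibility by $2\nu$ show that the two partners are frozen with equal signs, so their contributions cancel. Choose the $P_i$ so that the linear terms equal those of $F$.
3. Add a matrix at lag $1$ to make $\sum_{d\ge1}\tilde J_d=0$. The neighbors of a free site are frozen with opposite signs, so only the constant term changes.
4. Choose $\tilde J_0$ to match the constant term of $F$.

The energy $F^\flat$ has range $O(k)$ and size $O(B)$. If stationary tracks are placed in the template and the result is shifted uniformly over one period, then
$$D\,\mathbb EF^\flat=\mathbb EF.\tag{4}$$

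Define $\mathcal J=F^\flat+B^6\Psi(x)$, where $x_t$ is the first coordinate of $v_t$. After shifting monomials, $\mathcal J$ has the required form, by property 2 of Lemma 5.

Given $v$, let the spins $\sigma_t\in\{\pm1\}$ be independent with means $x_t$. Since $\Psi$ is affine in each variable,
$$\psi:=\mathbb E\Psi(x)=\mathbb E\Psi(\sigma)\ge\mathbb P(\Psi_0(\sigma)\ne0).$$

**Upper bound.** If $v$ follows a shift of the template, then $\sigma$ is legal and $\psi=0$. Thus (4) gives $D\,e_K(\mathcal J)\le e_K(F)$.

**Lower bound.** Let $v$ be any stationary $K$-valued sequence. Let $I$ be an interval of length $W=DB^4$, and put
$$F^\flat_I(v)=W\tilde J_0+\sum_{s<t,\ s,t\in I}v_t^\top\tilde J_{t-s}v_s.$$
Then $\mathbb EF^\flat_I(v)=W\,\mathbb EF^\flat+O(kB)$. The function $F^\flat_I$ is invariant under negation and under reversal of $I$.

Suppose $\Psi$ involves $R_0$ consecutive spins. Let $\mathcal G$ be the event that $\Psi_t(\sigma)=0$ for all $t$ within distance $R$ of $I$, where $R$ is a sufficiently large constant. Then $\mathbb P(\mathcal G^c)=O(W\psi)$.

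On $\mathcal G$, the pigeonhole principle gives a repeated block of $R_0$ spins in each of the two margins. Continuing periodically from these repeats produces a legal sequence that agrees with $\sigma$ within distance $R_0$ of $I$. Fix such a sequence as a function of $\sigma$, and use its template to classify the sites of $I$. Put $\tilde v_t=(\sigma_t,0)$ at frozen sites and $\tilde v_t=v_t$ at free sites.

After undoing the shift, reversal and negation, the periodic extension of $\tilde v$ follows the template, with track values in $K^\pm$. By (4), on $\mathcal G$,
$$F_I^\flat(\tilde v)\ge\frac WD\,e_{K^\pm}(F)-O(kB).\tag{5}$$

It remains to compare $v$ with $\tilde v$. Fix $t\in I$ and redraw $\sigma_t$ independently. This preserves the law of $\sigma$. Given $(v,\sigma)$, the spin flips with probability $(1-\sigma_tx_t)/2$. If $\mathcal G$ holds and $t$ is frozen, Lemma 5 shows that a flip makes one of at most $R_0$ shifts of $\Psi$ nonzero. Hence
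$$\mathbb E\big[\mathbf 1[\mathcal G,\ t\text{ frozen}]\,(1-\sigma_tx_t)\big]\le2R_0\psi.$$
By (G1), $\|v_t-(\sigma_t,0)\|^2=O(1-\sigma_tx_t)$. Cauchy–Schwarz now gives
$$\mathbb E\big[\mathbf 1_{\mathcal G}\,|F^\flat_I(v)-F^\flat_I(\tilde v)|\big]=O(WB\sqrt\psi).$$

Combine this with (5), and use $|F_I^\flat|=O(WB)$ and $|e_{K^\pm}(F)|=O(B)$ on $\mathcal G^c$. We obtain
$$\mathbb E\mathcal J\ge\frac{e_{K^\pm}(F)}D+B^6\psi-O(B)\Big(\frac kW+W\psi+\sqrt\psi\Big)\ge\frac{e_{K^\pm}(F)}D-O(B^{-2}).$$
This proves the lower bound for large $B$. ∎

### A.5 Completing the Reduction

Apply Lemmas 1–3, and then Lemma 4 with size bound $B^{42}$. For $k=N$ only (G1) is used. We obtain $\mathcal J$ such that $D\,e_K(\mathcal J)\le0.25\gamma$ if the formula is satisfiable, and $D\,e_K(\mathcal J)\ge0.7\gamma$ otherwise.

Set $\tilde G_{d-1}=-s\,\Pi^\top J_d\Pi$ for $1\le d\le m$. Choose the rational number $s=\rho^mB^{-O(1)}$ so that $\sum_h\|\tilde G_h\|\le\rho^m/2$. Writing $\Pi u_t=v_t+o$, the total reward for this impulse response is
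$$-s\sum_{d=1}^m\sum_{t=d+1}^T(v_t+o)^\top J_d(v_{t-d}+o).$$

Extend the actions periodically, and extend each inner sum to all $T$ values of $t$. This changes the total by at most $m\rho^m\le H$. The terms containing $o$ then cancel, because $\sum_dJ_d=0$. What remains is $sT(J_0-\mathbb E\mathcal J)$, with the expectation taken over a uniformly random shift.

Conversely, take any stationary $K$-valued sequence and lift its first $T$ values to $\operatorname{conv}\mathcal U$. By the same cancellation, the expected total reward is within $H$ of $sT(J_0-\mathbb E\mathcal J)$. Hence the optimum for $\tilde G$ is within $H$ of $sT(J_0-e_K(\mathcal J))$.

Put $\tau=s(J_0-\gamma/(2D))$ and $\varepsilon=s\gamma/(10D)$. The two claims of the proposition hold for $\tilde G$ with $2\varepsilon$ in place of $\varepsilon$. Since $\Pi$ is a fixed algebraic matrix, we can compute rational $G_h$ with $\sum_h\|G_h-\tilde G_h\|\le\varepsilon$. The claims then hold for $G$.

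To realize $G$, use the state space $(\mathbb R^p)^m$. Let $\mathbf A$ be $\rho$ times the block shift, let $\mathbf B$ be the inclusion of the first block, and let
$$\mathbf C=(G_0,\ \rho^{-1}G_1,\ \dots,\ \rho^{-(m-1)}G_{m-1}).$$
Then $\mathbf C\mathbf A^h\mathbf B=G_h$, $\mathbf A^m=0$, $\|\mathbf A^h\|\le\rho^h$, and $\|\mathbf B\|,\|\mathbf C\|\le1$. Finally, $\log(1/\varepsilon)\le m/H+O(\log B)$, which is the claimed bound. ∎

## B Proof of Theorem 1

### B.1 Upper Bound

Moving every action by at most $\zeta$ changes the total mean reward by $O(\zeta T)$. Restricting to $\mathcal V$ therefore costs $O(1+Te^{-2\lambda})$. By Lemma 6 below and the choice of $m$,
$$\mathrm{Reg}_T\le O\big((\sqrt T+\rho^mT)\log^3T+Te^{-2\lambda}\big)=o(Te^{-\lambda}).$$

For polytopal sets, $|\mathcal V|=O(1)$. For curved sets, take a grid of mesh about $e^{-2\lambda}$. In each cell meeting $\mathcal U$, find by bisection a rational point of the unit ball within $1/T$ of that intersection. By quantifier elimination [15], whether a box meets $\mathcal U$ is decided by a fixed set of polynomial sign tests. So $|\mathcal V|=e^{O(\lambda)}$, and $\mathcal V$ is constructed in time $\widetilde O(|\mathcal V|)$.

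Dynamic programming uses $O(L|\mathcal V|^{m+1})$ score evaluations per block. While all rewards have absolute value at most $T$, each evaluation needs $\operatorname{polylog}T$ bit operations. Indeed, the Gram matrix has dimension $O(\log T)$, polynomially bounded entries, and eigenvalues at least $1$.

If a reward exceeds $T$ in absolute value, the learner repeats a fixed action from then on. This event has superpolynomially small probability, and rewards have bounded second moments, so it changes the expected regret by $o(1)$.

The total time is $\widetilde O(T)\,|\mathcal V|^{O(m)}$. Since $m\le6H\lambda$ for large $T$, both upper bounds follow. ∎

### B.2 Lower Bound

Suppose a learner contradicts part 2. Given a formula with $N$ clauses, apply Proposition 1 with
$$k=N\quad\text{(polytopal case)},\qquad k=\big\lceil\sqrt{HN\log N}\,\big\rceil\quad\text{(curved case)}.$$
For large $N$, both choices are admissible and satisfy $N\log N/k\le k/H$. Thus $\varepsilon\ge10e^{-\lambda_0}$ for $\lambda_0=\lceil C_1k/H\rceil$, where $C_1$ depends only on $\mathcal U$.

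Find the least $T$ with $\lambda(T)\ge\lambda_0$. For large $N$ we have $\lambda(T)\le2\lambda_0$ and $T\ge e^{2\lambda_0}$. In particular, $T\ge m$ and $\varepsilon T\to\infty$. Simulate the learner on the constructed system, and accept if its total reward exceeds $\tau T$.

The total reward is always at most $\mathrm{OPT}_T+O(1)$, so unsatisfiable formulas are rejected. For a satisfiable formula, the shortfall from this upper bound is nonnegative and has mean at most $\varepsilon T/10+O(1)$. Rejection requires a shortfall of at least $\varepsilon T-H$. By Markov's inequality, it has probability at most $1/3$.

In the polytopal case, $H\lambda(T)=O(N)$. In the curved case, $H\lambda(T)^2=O(N\log N)$ and $\log\lambda(T)\ge\frac13\log N$. In both cases the learner runs in time $\exp(O(cN))$, with an implied constant depending only on $\mathcal U$. This also bounds $T$, since the learner outputs $T$ actions.

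The search for $T$ and the simulation add only polynomial overhead. For small enough $c$, this contradicts rETH. The simulator knows the system, so it may also give the matrices to the learner. ∎

### B.3 Proof of Corollary 1

For parts 1 and 2, use $\lambda=\frac12\log T-4\log\log T$ for the upper bounds and $\lambda=\alpha\log T$ for the lower bounds, rounded down.

For part 3, use $\lambda=\sqrt{\log T}$, rounded up, for the upper bound. For the lower bound use $\lambda=C'\sqrt{\log T\log\log T}$, rounded down. For large $C'$, the insufficient time exceeds any given power of $T$.

For part 4, apply Proposition 1 with $k=\lceil\log^{3/2}N\rceil$. Then $\log(1/\varepsilon)=O(N/\sqrt{\log N})$. Choose $T$ with $\log T=\Theta(N/\sqrt{\log N})$ and $T^{-\alpha}\le\varepsilon/10$. For large $N$ we have $n=O(\log^{3/2}N)\le(\log\log T)^2$. The test in Appendix B.2 turns a polynomial-time learner into a $2^{o(N)}$-time algorithm for 3-SAT. ∎

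## C Auxiliary Lemma

**Lemma 6 (Hwang et al. [1, Section 3.3]).** *Suppose Assumption 2 holds and $\mathcal V$ is a compact subset of the unit ball. Let $1\le m=O(\log T)$ and $L=\lceil\sqrt T\rceil$. Run the block-UCB algorithm of [1] on $\mathcal V$, with regularization $m$ and confidence parameter $T^{-2}$. Its expected regret against the best sequence in $\mathcal V^T$ is*
$$O\big((\sqrt T+\rho^mT)\log^3T\big),$$
*uniformly in $\mathcal V$ and $n$. The same holds if each block objective is maximized only to additive error $1/T$.*

This is the expected-regret theorem of [1] with these parameters substituted. The feature dimension is $p^2m=O(\log T)$, and the confidence radius is $O(\log T+\rho^m\sqrt T\log^{3/2}T)$. The cumulative uncertainty and the block-boundary terms are $O(\sqrt T\log T)$. An incomplete last block costs $O(\sqrt T)$. The proof in [1] uses maximality only in its optimism inequality, so errors of $1/T$ per block add at most $1$ to the bound.
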